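\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
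\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\Mt}{\widetilde{M}_{\epsilon}}

\title{A short proof of the rates for tail-robust estimation of factor-adjusted vector autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a sparse vector autoregressive (VAR) model from high-dimensional time series which contain latent factors and have only $2+2\epsilon$ moments, $\epsilon\in(0,1)$. Dijk and Cho derived error rates for an estimator that combines data truncation, principal component analysis and the Lasso. We give a short, self-contained proof of the same rates for the same estimator, logarithmic factors included. The required concentration inequality comes from one scalar recursion, the factors are removed without comparing sample and population eigenvectors, and the Lasso is analysed without a restricted eigenvalue condition. As a by-product, the factor eigenvalues need not be distinct, and no upper bound on the number of non-zero VAR coefficients is needed.
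\end{abstract}

\noindent\textbf{Keywords:} Factor model, heavy tails, Lasso, strong mixing, vector autoregression

\section{Introduction}

Sparse vector autoregressive (VAR) models describe the dynamics of many time series with few parameters \citep{Basu2015,Han2015}. When the series move together strongly, it is common to remove a small number of factors first and to fit the VAR model to the residuals \citep{Barigozzi2024}. When they are heavy-tailed, truncating the observations restores the concentration of their sample second moments \citep{Ke2019,Wang2023}.

\citet{Dijk2025} bring the two ideas together. From $n$ observations of a $p$-variate series with $2+2\epsilon$ moments, they estimate the matrix $\bbA$ of VAR coefficients with a Frobenius error of order
\begin{align*}
\sqrt{s_0}\,(\|\bbA\|_\infty+1)\left\{\left(\frac{\log(p)\log^2(n)}{n}\right)^{\frac{\epsilon}{1+\epsilon}}\vee\frac{1}{\sqrt p}\right\},
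\end{align*}
where $s_0$ counts the non-zero entries of $\bbA$, and they give analogous bounds in two other norms. Their proof, the only one of which we are aware, has three stages. The first combines the Bernstein inequality of \citet{MPR2009} with a bound on a long-run variance, obtained from a covariance inequality whose exponents vary with $n$. The second follows \citet{Barigozzi2024} and passes, through five lemmas, from the Davis--Kahan theorem to row-wise bounds on eigenvectors and then to the autocovariances of the estimated components. The third verifies a restricted eigenvalue condition and proceeds as in \citet{Basu2015}.

Related work relies on tools of a similar kind. \citet{Xu2026} extend the proof of \citet{MPR2009} to study truncated autocovariances under functional dependence, and \citet{Fan2018} develop an $\ell_\infty$ perturbation theory for eigenvectors to analyse robust covariance estimators in factor models. \citet{BaiNg2020} simplify the classical theory of principal components \citep{Bai2003}; they work with the linear factor structure of the observations, which truncation does not preserve.

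In this paper, we replace each of the three stages by a shorter argument.
\begin{enumerate}
\item[(i)] At the relevant truncation level, it is enough to bound a moment generating function at a single point. We do so by a recursion on a periodic Cantor-type set, and then average over the translates of the set. Only marginal variances enter.
\item[(ii)] The residuals depend on the sample eigenvectors only through a projection matrix. One $r\times r$ linear system, where $r$ is the number of factors, shows that each column of this matrix is nearly orthogonal to the loadings. No population eigenvector is introduced, and the estimator of the common component is never analysed.
\item[(iii)] The Lasso error is at most four times the parameter in $\ell_1$-norm. The penalty is therefore large enough to absorb the error in the Gram matrix, and the curvature of the population Gram matrix can be used directly.
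\end{enumerate}
The proofs use only textbook facts, such as the inequalities of Jensen, Markov and Weyl. In particular, no concentration inequality is quoted. The origins of the ideas that we reuse are given in Remarks~\ref{rem:conc}--\ref{rem:lasso}.

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the estimator. Section~\ref{sec:theory} states the results, and the Appendix contains their complete proofs.

\paragraph{Notations.}
For a vector or a matrix, $|\cdot|_q$ is the $\ell_q$-norm of its entries and $|\cdot|_0$ is the number of non-zero entries. The spectral norm is $\|\cdot\|_2$ and the largest absolute row sum is $\|\cdot\|_\infty$. We write $\be_i$ for the $i$-th coordinate vector, $\preceq$ for the positive semi-definite order, and $\wedge$, $\vee$ for minimum and maximum. All constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $r$, the VAR order $d$, a fixed lag $h$, and the constants in the assumptions and in the choice of the tuning parameters. They do not depend on $n$ or $p$. Throughout, $p\ge 2$ and $n\ge 2d$.

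\section{Factor-adjusted vector autoregressive model}\label{sec:model}

The observations $\bX_t=(X_{1t},\ldots,X_{pt})^\top$, $1\le t\le n$, satisfy
\begin{align}\label{eq:model}
\bX_t=\bLambda\bF_t+\bxi_t,\qquad \bxi_t=\mathbf{A}_1\bxi_{t-1}+\cdots+\mathbf{A}_d\bxi_{t-d}+\beps_t,
\end{align}
where $\bLambda\in\mathbb{R}^{p\times r}$, and $r$ and $d$ are fixed. The factors $\bF_t$ may be non-stationary, and $\{\beps_t\}$ is a centred white noise with covariance $\bSigma_{\beps}$. The matrix $\mathcal{A}(z)=\bI-\sum_{\ell=1}^d\mathbf{A}_\ell z^\ell$ is invertible for $|z|\le1$, and $\{\bxi_t\}$ is the centred, causal, second-order stationary solution of the VAR equation. We write $\bGamma_{\bxi}(h)=\E(\bxi_t\bxi_{t-h}^\top)$, and our target is $\bbA=[\mathbf{A}_1,\ldots,\mathbf{A}_d]$.

\begin{assumption}\label{as:load}
There are constants $a,M>0$ such that $\bLambda^\top\bLambda\succeq ap\,\bI$ and $|\bLambda|_\infty\le M$. Also, $\Cov(\bF_t)=\bI$ for every $t$.
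\end{assumption}

The first inequality is the linear divergence of the factor eigenvalues, which \citet{Dijk2025} use in this form in their proofs. They further require $\bLambda^\top\bLambda$ to be diagonal with distinct diagonal entries, and we do not.

\begin{assumption}\label{as:var}
The eigenvalues of $\bSigma_{\beps}$ and the singular values of $\mathcal{A}(z)$, $|z|=1$, are uniformly bounded away from zero and infinity.
\end{assumption}

The spectral density of $\{\bxi_t\}$ is $(2\pi)^{-1}\mathcal{A}(z)^{-1}\bSigma_{\beps}(\mathcal{A}(z)^{-1})^*$, $|z|=1$, so its eigenvalues lie in a fixed interval $[m_{\bxi},M_{\bxi}]\subset(0,\infty)$. By Parseval's identity, the variance of any finite sum $\sum_\ell\bv_\ell^\top\bxi_{t-\ell}$ lies between $2\pi m_{\bxi}\sum_\ell|\bv_\ell|_2^2$ and $2\pi M_{\bxi}\sum_\ell|\bv_\ell|_2^2$. Define the block matrices
\begin{align*}
\bGamma=\big[\E(\bxi_{t-k}\bxi_{t-\ell}^\top)\big]_{1\le k,\ell\le d}\in\mathbb{R}^{pd\times pd}
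\quad\text{and}\quad
\bgamma=\big[\E(\bxi_{t-k}\bxi_t^\top)\big]_{1\le k\le d}\in\mathbb{R}^{pd\times p}.
\end{align*}
These variance bounds, the Cauchy--Schwarz inequality and causality give\footnote{The $k$-th block of $\bgamma$ is $\bGamma_{\bxi}(k)^\top$. The transpose is omitted in the corresponding display of \citet{Dijk2025}, but it is required by their definition of $\widehat{\bgamma}$ and by the Yule--Walker equation that they use.}
\begin{align}\label{eq:pop}
\bGamma\succeq2\pi m_{\bxi}\bI,\qquad \|\bGamma_{\bxi}(h)\|_2\le2\pi M_{\bxi}\ \text{ for all }h,\qquad \bgamma=\bGamma\bbA^\top.
\end{align}

\begin{assumption}\label{as:tail}
For some $\epsilon\in(0,1)$ and $M_\epsilon>0$, we have $\E|\xi_{it}|^{2+2\epsilon}\le M_\epsilon$ and $\E|F_{jt}|^{2+2\epsilon}\le M_\epsilon$ for all $i$, $j$ and $1\le t\le n$.
\end{assumption}

Minkowski's inequality then gives $\E|X_{it}|^{2+2\epsilon}\le\Mt:=(1+rM)^{2+2\epsilon}M_\epsilon$.

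\section{Methodology}\label{sec:method}

We consider the estimator of \citet{Dijk2025} without modification. As in their theory, $r$ and $d$ are known.

\subsection{Data truncation and factor adjustment}

For $\tau>0$, let $\bX_t(\tau)$ have the entries $X_{it}(\tau)=\mathrm{sign}(X_{it})(|X_{it}|\wedge\tau)$. Let the columns of $\bE\in\mathbb{R}^{p\times r}$ be orthonormal eigenvectors for the $r$ largest eigenvalues of
\begin{align*}
\bS=\frac1n\sum_{t=1}^n\bX_t(\tau)\bX_t(\tau)^\top,
\end{align*}
with ties broken arbitrarily. The residuals are $\widehat{\bxi}_t=\bQ\bX_t(\tau)$, where $\bQ=\bI-\bE\bE^\top$.

\subsection{VAR parameter estimation}

With $N=n-d$, let
\begin{align*}
\widehat{\mathbf{G}}_{k\ell}=\frac1N\sum_{t=d+1}^n\widehat{\bxi}_{t-k}\widehat{\bxi}_{t-\ell}^\top\quad(0\le k,\ell\le d),\qquad
\widehat{\bGamma}=[\widehat{\mathbf{G}}_{k\ell}]_{1\le k,\ell\le d},\qquad
\widehat{\bgamma}=[\widehat{\mathbf{G}}_{k0}]_{1\le k\le d}.
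\end{align*}
Being a Gram matrix, $\widehat{\bGamma}$ is positive semi-definite. For a penalty $\lambda>0$, the Lasso estimator is $\widehat{\bbA}=[\widehat{\bbeta}_1,\ldots,\widehat{\bbeta}_p]^\top$, where
\begin{align}\label{eq:lasso}
\widehat{\bbeta}_i\in\argmin_{\mathbf{b}\in\mathbb{R}^{pd}}\left\{\mathbf{b}^\top\widehat{\bGamma}\mathbf{b}-2\mathbf{b}^\top\widehat{\bgamma}\be_i+\lambda|\mathbf{b}|_1\right\}.
\end{align}

\section{Theoretical results}\label{sec:theory}

The mixing coefficient $\alpha(m)$ of a process is the supremum of $|\Prob(U\cap V)-\Prob(U)\Prob(V)|$ over all times $s$, all events $U$ determined by the process up to time $s$, and all events $V$ determined by it from time $s+m$ onwards. The two remaining assumptions of \citet{Dijk2025} are as follows.

\begin{assumption}\label{as:mix}
For some $c>0$, the process $\{\bF_t\}$ and each of the bivariate processes $\{(\xi_{it},\xi_{jt})\}$, $1\le i,j\le p$, satisfy $\alpha(m)\le e^{-2cm}$ for all $m\ge1$.
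\end{assumption}

\begin{assumption}\label{as:indep}
$\{\bF_t\}$ is independent of $\{\bxi_t\}$.
\end{assumption}

The truncation level and the rates are also theirs:
\begin{align}\label{eq:tau}
\tau\asymp\left(\frac{n\Mt}{\log(p)\log^2(n)}\right)^{\frac{1}{2+2\epsilon}},\qquad
\psi_{n,p}=\left(\frac{\log(p)\log^2(n)\Mt^{1/\epsilon}}{n}\right)^{\frac{\epsilon}{1+\epsilon}},\qquad
\delta_{n,p}=\psi_{n,p}\vee\frac1{\sqrt p}.
\end{align}
(The December 2026 revision of their paper adds a result on choosing $\tau$ from the data, which we do not treat.) For a lag $h\ge0$ and a set $\mathcal{I}\subset\{h+1,\ldots,n\}$, let
\begin{align*}
\widehat{\bGamma}_{\mathcal{I}}(\tau,h)=\frac1{|\mathcal{I}|}\sum_{t\in\mathcal{I}}\bX_t(\tau)\bX_{t-h}(\tau)^\top
\quad\text{and}\quad
\bGamma_{\mathcal{I}}(h)=\frac1{|\mathcal{I}|}\sum_{t\in\mathcal{I}}\E(\bX_t\bX_{t-h}^\top).
\end{align*}

\begin{proposition}\label{prop:acv}
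Let Assumptions~\ref{as:load} and~\ref{as:tail}--\ref{as:indep} hold, let $\tau$ be as in~\eqref{eq:tau}, and fix $h\ge0$. There is a constant $C_0$ such that, whenever $|\mathcal{I}|\ge n/2$ and $u\ge1$,
\begin{align*}
\Prob\left(\big|\widehat{\bGamma}_{\mathcal{I}}(\tau,h)-\bGamma_{\mathcal{I}}(h)\big|_\infty>C_0u\,\psi_{n,p}\right)\le6p^{-u}.
\end{align*}
In particular, for $\mathcal{I}=\{h+1,\ldots,n\}$ the error is $O_P(\psi_{n,p})$.
\end{proposition}

\begin{rem}\label{rem:conc}
Proposition~\ref{prop:acv} rests on Lemma~\ref{lem:conc}. The idea of factorising a moment generating function along a Cantor-type set is due to \citet{MPR2009}. They treat the deleted indices by repeating the construction about $\log(n)$ times and aggregating the bounds. We make the set periodic and average over its translates, so that one construction suffices. Averaging by convexity is a device of \citet[Section~5]{Hoeffding1963}, see also \citet{Janson2004}. Our lemma lacks the sub-Gaussian regime of their Bernstein inequality, which is not needed here.
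\end{rem}

The next result transfers this bound from the observations to the residuals.

\begin{proposition}\label{prop:idio}
Let Assumptions~\ref{as:load}--\ref{as:indep} hold, with $\tau$ as in~\eqref{eq:tau}. There is a constant $C$ such that the event
\begin{align*}
\mathcal{E}_{n,p}=\left\{|\widehat{\bGamma}-\bGamma|_\infty\vee|\widehat{\bgamma}-\bgamma|_\infty\le C\delta_{n,p}\right\}
\end{align*}
has probability at least $1-6(d+1)^2/p$. In particular, $\Prob(\mathcal{E}_{n,p})\to1$ as $n,p\to\infty$.
\end{proposition}

\begin{rem}\label{rem:pca}
The proof uses two facts about $\bE$, see Lemma~\ref{lem:proj}. The first is that the diagonal of $\bS$ controls the rows of $\bE$, which already appears in the argument that \citet{Dijk2025} adapt from \citet{Barigozzi2024}. The second is the eigenvector equation $\bE^\top\bS\bQ=\mathbf{O}$. Identities of this type also underlie \citet{Davis1970} and \citet{Bai2003}. The saving comes from solving this one for $\bLambda^\top\bQ$, column by column, since the factors enter the residual autocovariances through that matrix.
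\end{rem}

Finally, write $\bbA=[\bbeta_1,\ldots,\bbeta_p]^\top$, and let $s_{0,i}=|\bbeta_i|_0$, $s_{\max}=\max_is_{0,i}$ and $s_0=\sum_is_{0,i}$.

\begin{proposition}\label{prop:var}
Let Assumption~\ref{as:var} hold and let $\lambda\ge4C(\|\bbA\|_\infty+1)\delta_{n,p}$, with $C$ as in Proposition~\ref{prop:idio}. On $\mathcal{E}_{n,p}$, every solution of~\eqref{eq:lasso} satisfies
\begin{align}\label{eq:rows}
|\widehat{\bbeta}_i-\bbeta_i|_2\le\frac{2\lambda\sqrt{s_{0,i}}}{\pi m_{\bxi}}
\quad\text{and}\quad
|\widehat{\bbeta}_i-\bbeta_i|_1\le\frac{8\lambda s_{0,i}}{\pi m_{\bxi}},\qquad1\le i\le p.
\end{align}
If moreover $\lambda\asymp(\|\bbA\|_\infty+1)\delta_{n,p}$, then on $\mathcal{E}_{n,p}$,
\begin{align*}
|\widehat{\bbA}-\bbA|_2&\lesssim\sqrt{s_0}\,(\|\bbA\|_\infty+1)\delta_{n,p},\\
|\widehat{\bbA}-\bbA|_1&\lesssim s_0\,(\|\bbA\|_\infty+1)\delta_{n,p},\\
\|\widehat{\bbA}-\bbA\|_\infty&\lesssim s_{\max}\,(\|\bbA\|_\infty+1)\delta_{n,p}.
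\end{align*}
\end{proposition}

Propositions~\ref{prop:acv}--\ref{prop:var} together contain the main result of \citet{Dijk2025}. The lower bound on $\lambda$ is the one used in their proof.

\begin{rem}\label{rem:lasso}
\citet{Dijk2025} also assume that $Cs_{\max}\delta_{n,p}\le\pi m_{\bxi}/16$, in order to obtain a restricted eigenvalue condition for $\widehat{\bGamma}$. Proposition~\ref{prop:var} does not need this. Its proof starts from the usual basic inequality for the Lasso and the $\ell_1$-bound that it implies \citep[Chapter~6]{Buhlmann2011}. Using such a bound to exchange the sample Gram matrix for its population counterpart is an idea from the analysis of constrained $\ell_1$-minimisation \citep{Cai2011,Han2015}.
\end{rem}

\begin{rem}
In the absence of factors we have $\bQ=\bI$, and Proposition~\ref{prop:acv} applies directly to the blocks of $\widehat{\bGamma}$ and $\widehat{\bgamma}$. Both later propositions then hold with $\psi_{n,p}$ in place of $\delta_{n,p}$, which recovers the rates of \citet{Dijk2025} for that case as well.
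\end{rem}

\section{Conclusions}

The rates for tail-robust factor-adjusted VAR estimation follow from a scalar recursion, an $r\times r$ linear system and the basic inequality for the Lasso. Mixing and truncation matter only in the first of these steps. The other two are deterministic, so they apply equally to any transformation of the data for which an analogue of Proposition~\ref{prop:acv} is available.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

We abbreviate $\psi=\psi_{n,p}$ and $\delta=\delta_{n,p}$.

\subsection{Proof of Proposition~\ref{prop:acv}}

Fix $i$ and $j$. For $t\in\mathcal{I}$, let $Y_t=X_{it}(\tau)X_{j,t-h}(\tau)$ and $W_t=|X_{it}|\vee|X_{j,t-h}|$, so that $\E W_t^{2+2\epsilon}\le2\Mt$. Truncation preserves signs and does not increase moduli, and hence
\begin{align}\label{eq:trunc}
|X_{it}X_{j,t-h}-Y_t|\le W_t^2\,\mathbb{I}_{\{W_t>\tau\}}\le\tau^{-2\epsilon}W_t^{2+2\epsilon},\qquad
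Y_t^2\le(W_t\wedge\tau)^4\le\tau^{2-2\epsilon}W_t^{2+2\epsilon}.
\end{align}
Set $Z_t=(Y_t-\E Y_t)/(2\tau^2)$ for $t\in\mathcal{I}$, and $Z_t=0$ otherwise. Then $|Z_t|\le1$ and $\E Z_t^2\le\sigma^2:=\Mt\tau^{-2-2\epsilon}/2$. As $Z_t$ is a function of $(\bF_s,\xi_{is},\xi_{js})$, $s\in\{t-h,t\}$, Lemma~\ref{lem:mix}~(b) shows that $\{Z_t\}$ has $\alpha(m)\le2e^{-2c(m-h)}$ for $m>h$. The same bound is trivial for $m\le h$.

We apply Lemma~\ref{lem:conc} with $K=2e^{2ch}$, so that $B\lesssim\log(n)$, and with $x=(2+u)\log(p)$. With probability at least $1-6p^{-2-u}$, the $(i,j)$ entry of $\widehat{\bGamma}_{\mathcal{I}}(\tau,h)-\bGamma_{\mathcal{I}}(h)$ is at most, in modulus,
\begin{align*}
2\Mt\tau^{-2\epsilon}+\frac{2\tau^2}{|\mathcal{I}|}\left(8n\sigma^2+2B^2x\right)\le18\Mt\tau^{-2\epsilon}+\frac{8\tau^2B^2x}{n}\lesssim u\psi.
\end{align*}
Here the first term bounds the bias by~\eqref{eq:trunc}, and the last step holds because~\eqref{eq:tau} gives $\Mt\tau^{-2\epsilon}\asymp\tau^2\log(p)\log^2(n)/n\asymp\psi$. A union bound over the $p^2$ entries completes the proof. \qed

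\subsubsection{Preliminary results for Proposition~\ref{prop:acv}}

The first lemma is standard \citep[see][]{Bradley2007}, and we include its proof for completeness.

\begin{lemma}\label{lem:mix}
(a) Let $U,V\in[0,b]$ be determined by a process up to time $s$ and from time $s+m$ onwards, respectively. Then $|\Cov(U,V)|\le b^2\alpha(m)$.

(b) If two independent processes have mixing coefficients $\alpha_1(m)$ and $\alpha_2(m)$, then the joint process has $\alpha(m)\le\alpha_1(m)+\alpha_2(m)$.
\end{lemma}

\begin{proof}
Part (a) follows from $\Cov(U,V)=\int_0^b\int_0^b\Cov(\mathbb{I}_{\{U>y\}},\mathbb{I}_{\{V>z\}})\,dy\,dz$. For (b), let $U$ and $V$ be the indicators of a past and a future event of the joint process, $m$ steps apart, and let $\mathcal{F}$ be the $\sigma$-field of the first process. By independence, $|\Cov(U,V\mid\mathcal{F})|\le\alpha_2(m)$, and $\E(U\mid\mathcal{F})$ and $\E(V\mid\mathcal{F})$ depend only on the corresponding past and future of the first process. By (a), their covariance is at most $\alpha_1(m)$ in modulus. The law of total covariance gives the claim.
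\end{proof}

\begin{lemma}\label{lem:conc}
Let $Z_1,\ldots,Z_n$, $n\ge2$, be centred, with $|Z_t|\le1$, $\E Z_t^2\le\sigma^2$ and $\alpha(m)\le Ke^{-2cm}$ for some $K\ge1$. Let $B$ be the least integer such that $B\ge2\log_2(n)$ and $cB\ge1+\log(Kn)$. Then for all $x\ge1$,
\begin{align*}
\Prob\left(\Big|\sum_{t=1}^nZ_t\Big|>8n\sigma^2+2B^2x\right)\le2e^{1-x}.
\end{align*}
\end{lemma}

\begin{proof}
The event is empty if $n\le B^2$. Otherwise, choose the integer $k$ with $n\le T:=2^kB^2<2n$, and note that $2^{k+1}\le4n/B^2\le n$. Put $Z_t=0$ for $t\notin\{1,\ldots,n\}$.

A \emph{block of level $j$} is a set of $2^jB^2$ consecutive integers starting at a multiple of $2^jB^2$. For each $0\le j\le k$, delete from $\mathbb{Z}$ the first $2^jB$ points of every block of level $j$. Each level removes a proportion $1/B$ of the integers, so the remaining set $\mathcal{C}$ is $T$-periodic with density
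\begin{align*}
\rho\ge1-\frac{k+1}{B}\ge1-\frac{\log_2(n)}{B}\ge\frac12.
\end{align*}

Fix a shift $w\in\{0,\ldots,T-1\}$. For a block $J$ of level $j$, let $V_J=B^{-2}\sum_{t\in J\cap\mathcal{C}}Z_{t-w}$, so that $|V_J|\le2^j$. Let $g_j$ be the supremum of $\E e^{V_J}$ over these blocks, and note that $g_j\ge1$ by Jensen's inequality. At level zero, Minkowski's inequality gives $\E V_J^2\le\sigma^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $g_0\le1+\sigma^2$.

For $0\le j\le k$, a block of level $j+1$ consists of two blocks of level $j$, whose points in $\mathcal{C}$ are at least $2^jB$ apart. By Lemma~\ref{lem:mix}~(a) with $b=\exp(2^j)$,
\begin{align*}
g_{j+1}\le g_j^2+K\exp\left\{-2^{j+1}(cB-1)\right\}\le g_j^2+\frac1n.
\end{align*}
As $g_j\ge1$, it follows that $g_{j+1}+1/n\le(g_j+1/n)^2$, and therefore
\begin{align}\label{eq:mgf}
g_{k+1}\le\left(1+\sigma^2+\frac1n\right)^{2^{k+1}}\le\exp\left(\frac{4n\sigma^2}{B^2}+1\right).
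\end{align}

For the block $J=\{0,\ldots,2T-1\}$ of level $k+1$, we have $V_J=B^{-2}\sum_{t=1}^nZ_t\,\mathbb{I}_{\{t+w\in\mathcal{C}\}}$. By periodicity, its average over the $T$ shifts $w$ is $\rho B^{-2}\sum_{t=1}^nZ_t$. Since~\eqref{eq:mgf} holds for every $w$, convexity of the exponential gives
\begin{align*}
\E\exp\left(\frac{\rho}{B^2}\sum_{t=1}^nZ_t\right)\le\exp\left(\frac{4n\sigma^2}{B^2}+1\right).
\end{align*}
Markov's inequality and $\rho\ge1/2$ bound the upper tail by $e^{1-x}$. The same argument applies to $-Z_t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:idio}}

For $0\le k\le\ell\le d$, we have
\begin{align}\label{eq:blocks}
\widehat{\mathbf{G}}_{k\ell}=\bQ\,\widehat{\bGamma}_{\mathcal{I}}(\tau,h)\,\bQ\quad\text{with}\quad h=\ell-k,\quad\mathcal{I}=\{d+1-k,\ldots,n-k\}.
\end{align}
Up to transposition, every block of $\widehat{\bGamma}-\bGamma$ and $\widehat{\bgamma}-\bgamma$ is of the form $\widehat{\mathbf{G}}_{k\ell}-\bGamma_{\bxi}(h)$, so it suffices to bound these matrices.

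Apply Proposition~\ref{prop:acv} with $u=1$ to the pairs $(\mathcal{I},h)$ in~\eqref{eq:blocks} and to the pair $(\{1,\ldots,n\},0)$, which gives $\bS$. There are at most $(d+1)^2$ pairs. Since $\{\bxi_t\}$ is centred and independent of $\{\bF_t\}$, with probability at least $1-6(d+1)^2/p$ all of them satisfy
\begin{align}\label{eq:decomp}
\widehat{\bGamma}_{\mathcal{I}}(\tau,h)=\bLambda\bPhi\bLambda^\top+\bGamma_{\bxi}(h)+\bDelta,\qquad|\bDelta|_\infty\le C_0\psi.
\end{align}
Here $\bDelta$ and $\bPhi=|\mathcal{I}|^{-1}\sum_{t\in\mathcal{I}}\E(\bF_t\bF_{t-h}^\top)$ depend on the pair, and $\|\bPhi\|_2\lesssim1$ by Assumption~\ref{as:tail}. The rest of the proof is deterministic.

Let $\bPhi_0$ be the matrix $\bPhi$ that corresponds to $\bS$. Then $\bPhi_0\succeq\bI$, so $\bL=\bLambda\bPhi_0^{1/2}$ satisfies $\bL^\top\bL\succeq ap\,\bI$ and $\bL\bL^\top\succeq\bLambda\bLambda^\top$. By~\eqref{eq:pop} and~\eqref{eq:decomp}, with $\eta=(2\pi M_{\bxi}+C_0)\delta$,
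\begin{align*}
\bS=\bL\bL^\top+\bR,\qquad\max_i|\bR\be_i|_2\le2\pi M_{\bxi}+C_0\sqrt p\,\psi\le\sqrt p\,\eta,\qquad\max_iS_{ii}\lesssim1+\delta.
\end{align*}

Suppose first that $\eta\le a/3$, so that $\delta\lesssim1$. By Lemma~\ref{lem:proj}, the columns $\bq_i=\bQ\be_i$ satisfy
\begin{align*}
|\bLambda^\top\bq_i|_2\le|\bL^\top\bq_i|_2\lesssim\delta,\qquad|\bq_i|_1\lesssim1,\qquad|\bq_i-\be_i|_2\lesssim p^{-1/2},
\end{align*}
and clearly $|\bq_i|_2\le1$. By~\eqref{eq:blocks} and~\eqref{eq:decomp}, the $(i,j)$ entry of $\widehat{\mathbf{G}}_{k\ell}-\bGamma_{\bxi}(h)$ equals
\begin{align*}
(\bLambda^\top\bq_i)^\top\bPhi(\bLambda^\top\bq_j)+\bq_i^\top\bDelta\bq_j+(\bq_i-\be_i)^\top\bGamma_{\bxi}(h)\bq_j+\be_i^\top\bGamma_{\bxi}(h)(\bq_j-\be_j).
\end{align*}
Uniformly in $i$ and $j$, the first term is $O(\delta^2)$, the second is $O(\psi)$, and the last two are $O(p^{-1/2})$. The sum is $O(\delta)$, as required.

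If instead $\eta>a/3$, then $\delta\gtrsim1$ and a crude bound suffices. We have $n^{-1}\sum_{t=1}^n\widehat{\bxi}_t\widehat{\bxi}_t^\top=\bQ\bS\bQ\preceq\bS$, so the Cauchy--Schwarz inequality gives $|\widehat{\mathbf{G}}_{k\ell}|_\infty\le(n/N)\max_iS_{ii}$. Hence $|\widehat{\mathbf{G}}_{k\ell}-\bGamma_{\bxi}(h)|_\infty\lesssim1+\delta\lesssim\delta$. \qed

\subsubsection{Preliminary result for Proposition~\ref{prop:idio}}

\begin{lemma}\label{lem:proj}
Let $\bS=\bL\bL^\top+\bR$ be a positive semi-definite $p\times p$ matrix, where $\bL\in\mathbb{R}^{p\times r}$ and, for some $a,b>0$ and $0\le\eta\le a/3$,
\begin{align*}
\bL^\top\bL\succeq ap\,\bI,\qquad\max_iS_{ii}\le b,\qquad\max_i|\bR\be_i|_2\le\sqrt p\,\eta.
\end{align*}
Let $\bE$ contain $r$ leading orthonormal eigenvectors of $\bS$, and put $\bq_i=(\bI-\bE\bE^\top)\be_i$ and $\kappa=\sqrt{3b/(2a)}$. Then for every $i$,
\begin{align*}
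|\bq_i-\be_i|_2\le\frac{\kappa}{\sqrt p},\qquad|\bq_i|_1\le1+\kappa,\qquad|\bL^\top\bq_i|_2\le\sqrt{3/a}\,(1+\kappa)\,\eta.
\end{align*}
\end{lemma}

\begin{proof}
We have $\|\bR\|_2\le|\bR|_2\le p\eta\le ap/3$. By Weyl's inequality, the $r$-th largest eigenvalue $\mu$ of $\bS$ is at least $2ap/3$. Since $\mu\bE\bE^\top\preceq\bS$,
\begin{align*}
|\bq_i-\be_i|_2^2=\be_i^\top\bE\bE^\top\be_i\le S_{ii}/\mu\le\kappa^2/p.
\end{align*}
This is the first bound, and the second follows from $|\bq_i|_1\le1+\sqrt p\,|\bq_i-\be_i|_2$.

The square matrix $\bH=\bE^\top\bL$ satisfies $\bH\bH^\top=\bE^\top\bS\bE-\bE^\top\bR\bE\succeq(ap/3)\bI$, so its singular values are at least $\sqrt{ap/3}$. The columns of $\bE$ are eigenvectors of $\bS$ orthogonal to $\bq_i$, so $\bE^\top\bS\bq_i=\mathbf{0}$. That is,
\begin{align*}
\bH\,\bL^\top\bq_i=-\bE^\top\bR\bq_i.
\end{align*}
Hence $\sqrt{ap/3}\,|\bL^\top\bq_i|_2\le|\bR\bq_i|_2\le\sqrt p\,\eta\,|\bq_i|_1$, which gives the third bound.
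\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}

Fix $i$, and write $\bbeta=\bbeta_i$, $s=s_{0,i}$ and $\bv=\widehat{\bbeta}_i-\bbeta$. Let $D=\sum_j(|\beta_j|\wedge|v_j|)$, where $\beta_j$ and $v_j$ are the coordinates of $\bbeta$ and $\bv$. Then $D\le|\bbeta|_1$ and $D\le\sqrt s\,|\bv|_2$.

By~\eqref{eq:pop} we have $\bgamma\be_i=\bGamma\bbeta$, so on $\mathcal{E}_{n,p}$,
\begin{align*}
|\widehat{\bgamma}\be_i-\widehat{\bGamma}\bbeta|_\infty\le C\delta(1+|\bbeta|_1)\le\lambda/4.
\end{align*}
Comparing the objective in~\eqref{eq:lasso} at $\bbeta+\bv$ and at $\bbeta$ thus gives $\bv^\top\widehat{\bGamma}\bv\le\lambda|\bv|_1/2+\lambda(|\bbeta|_1-|\bbeta+\bv|_1)$. Since $|y|+|z|-|y+z|\le2(|y|\wedge|z|)$ for real $y$ and $z$,
\begin{align}\label{eq:basic}
\bv^\top\widehat{\bGamma}\bv+\frac\lambda2|\bv|_1\le\lambda\left(|\bv|_1+|\bbeta|_1-|\bbeta+\bv|_1\right)\le2\lambda D.
\end{align}
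Both terms on the left are non-negative. In particular $|\bv|_1\le4D\le4|\bbeta|_1$, and so $C\delta|\bv|_1\le\lambda$. Using~\eqref{eq:pop}, the event $\mathcal{E}_{n,p}$ and then~\eqref{eq:basic}, we obtain
\begin{align*}
2\pi m_{\bxi}|\bv|_2^2\le\bv^\top\bGamma\bv\le\bv^\top\widehat{\bGamma}\bv+C\delta|\bv|_1^2\le\bv^\top\widehat{\bGamma}\bv+\lambda|\bv|_1\le4\lambda D\le4\lambda\sqrt s\,|\bv|_2.
\end{align*}
This proves the first bound in~\eqref{eq:rows}, and the second follows from $|\bv|_1\le4D\le4\sqrt s\,|\bv|_2$. The three matrix bounds follow by summing the squares of the first bound over $i$, and by taking the sum and the maximum of the second. \qed

\end{document}
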